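# A Short Proof of a Higher-Order Optimality Condition for a Minimax

Claude

*Autonomous unpublished manuscript*

**Abstract:** The necessary optimality condition of order $k$ of Luu and Oettli, for nonsmooth minimax problems with compact index sets, is given a short proof. The proof uses upper semicontinuity in the index, their uniform bound on difference quotients (normalized at the zero direction), and their closure condition on the constraints. Three further hypotheses of the original theorem are not needed.

## 1. Introduction

This note concerns the problem

$$
(P)\qquad \text{minimize } F(x):=\sup_{\alpha\in Q}f_\alpha(x)\quad\text{over}\quad S:=\Big\{x\in C \;\Big|\; G(x):=\sup_{\beta\in B}g_\beta(x)\le 0\Big\}.
$$

Here $X$ is a normed space, $\emptyset\ne C\subset X$, the index spaces $Q$ and $B$ are compact, and $f_\alpha,g_\beta:X\to[-\infty,+\infty]$.

Luu and Oettli studied first-order conditions for minimax problems in [5]. In [6, Theorem 2.4] they obtained a necessary condition of arbitrary order for (P), the main result of that paper. Their proof replaces a descent direction $d$ by an auxiliary direction near $0$, along which active and inactive indices can be estimated together. This construction requires two hypotheses, and a final passage to the limit requires a third. (All references to [6] are to the 1992 preprint; we have not compared it with the full text of the journal version.)

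The proof below needs neither the construction nor these three hypotheses. A sequence $x_0+t_nd_n$ with $d_n\to d$ can also be written as $x_0+\sqrt{t_n}\,(\sqrt{t_n}\,d_n)$, and in this form its direction is $0$. The bound assumed in direction $d$ controls the indices near the active set, and the bound assumed in direction $0$ controls all the others, *along the same sequence*. The resulting descent estimate is applied once to the constraints and once to the objective.

The ingredients have classical antecedents. Separating nearly active from inactive indices by compactness goes back to Danskin [3] and is also done in [6]. Working in the contingent cone of the feasible set is Abadie's method [1]; for smooth minimax problems see [4, Lemma 2.1 and Theorem 2.2]. It is also known that a subderivative in the zero direction governs the calmness of a function [7, Chapter 8]. Our contribution is to observe that this last idea lets the classical scheme work under the assumptions of [6], where no continuity in $x$ is postulated and the derivative bounds may be infinite. No result from these sources is used in the proofs.

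Section 2 contains the necessary condition and its proof. For completeness, Section 3 proves the finite-dimensional sufficient condition of [6] by the standard argument of [2], [8].

## 2. Higher-Order Necessary Conditions

Fix $x_0\in S$ and a positive integer $k$. A sequence $x_n=x_0+t_nd_n\in C$ with $t_n\downarrow0$ and $d_n\to d$ will be called *admissible with direction $d$*. Its subsequences are admissible with the same direction.

For $A\subset C$, the contingent cone $K_A(x_0)$ consists of the directions of the admissible sequences lying in $A$. Thus $d\in K_A(x_0)$ if and only if for every $\varepsilon>0$ there are $t\in(0,\varepsilon)$ and $h\in X$ with $\|h-d\|<\varepsilon$ and $x_0+th\in A$. This description shows that $K_A(x_0)$ is closed. Put

$$
\widehat m:=F(x_0),\qquad Q_0:=\{\alpha\in Q\mid f_\alpha(x_0)=\widehat m\},\qquad B_0:=\{\beta\in B\mid g_\beta(x_0)=0\},
$$

and agree that $\sup\emptyset=-\infty$. Functions $\varphi_\alpha,\psi_\beta:X\to[-\infty,+\infty]$, written $\varphi^{(k)}_\alpha,\psi^{(k)}_\beta$ in [6], play the role of directional derivatives of order $k$.

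**Assumption 2.1:**

*(a) $\varphi_\alpha(0)=\psi_\beta(0)=0$ for every $\alpha\in Q$, $\beta\in B$.*

*(b) For each $d\in K_C(x_0)$, the functions $\alpha\mapsto\varphi_\alpha(d)$ and $\beta\mapsto\psi_\beta(d)$ are upper semicontinuous (u.s.c.).*

*(c) $\widehat m\in\mathbb R$, and the functions $\alpha\mapsto f_\alpha(x_0)$ and $\beta\mapsto g_\beta(x_0)$ are u.s.c.*

These are items (a)–(c) of [6, Assumption 2.1], with continuity in (b) relaxed to upper semicontinuity.

**Basic Assumption 2.2:** *Let $x_n=x_0+t_nd_n$ be admissible with direction $d$, and let $r<s$ be real numbers. Then infinitely many $n$ satisfy*

$$
f_\alpha(x_n)\le f_\alpha(x_0)+s\,t_n^k\quad\text{for all }\alpha\in Q\text{ with }\varphi_\alpha(d)\le r, \tag{2.1}
$$

*and infinitely many $n$ satisfy*

$$
g_\beta(x_n)\le g_\beta(x_0)+s\,t_n^k\quad\text{for all }\beta\in B\text{ with }\psi_\beta(d)\le r. \tag{2.2}
$$

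This follows from the basic assumption of [6], which requires

$$
\liminf_{n\to\infty}\frac{f_\alpha(x_n)-f_\alpha(x_0)}{t_n^k}\le\varphi_\alpha(d)\quad\text{uniformly in }\alpha,
$$

and likewise for $g_\beta$. Uniformity means there that for each $\varepsilon>0$ the quotient is at most $\varphi_\alpha(d)+\varepsilon$ along a subsequence independent of $\alpha$; see [6], formula (2.10) and the lines after (2.15). Taking $\varepsilon=s-r$ gives (2.1), and (2.2) is obtained in the same way. The form (2.1)–(2.2) has the advantage that no infinite values are subtracted.

Finally, set

$$
D_<:=\{d\in K_C(x_0)\mid \psi_\beta(d)<0\ \ \forall\beta\in B_0\},\qquad
D_\le:=\{d\in K_C(x_0)\mid \psi_\beta(d)\le0\ \ \forall\beta\in B_0\}.
$$

**Regularity Condition 2.3:** $D_\le\subset\operatorname{cl}D_<$.

This is part (ii) of the regularity condition in [6]. Hence all hypotheses of the next theorem follow from those of [6, Theorem 2.4], and the conclusion is the same.

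**Theorem 2.4:** *Suppose that $x_0$ is a local minimizer of (P) and that 2.1, 2.2 and 2.3 are satisfied. Then*

$$
\sup_{\alpha\in Q_0}\varphi_\alpha(d)\ge0\quad\text{whenever } d\in K_C(x_0)\text{ and }\sup_{\beta\in B_0}\psi_\beta(d)\le0 .
$$

**Proof:** We claim that for every admissible sequence $x_n=x_0+t_nd_n$ with direction $d$,

$$
\varphi_\alpha(d)<0\ \ \forall\alpha\in Q_0\quad\Longrightarrow\quad F(x_n)<\widehat m\ \text{ for infinitely many } n, \tag{2.3}
$$

$$
\psi_\beta(d)<0\ \ \forall\beta\in B_0\quad\Longrightarrow\quad G(x_n)<0\ \text{ for infinitely many } n. \tag{2.4}
$$

Assume the premise of (2.3). The function $\alpha\mapsto\min\{\varphi_\alpha(d),\,f_\alpha(x_0)-\widehat m\}$ is u.s.c. and negative on the compact space $Q$, so it is bounded above by $-2\delta$ for some $\delta>0$. Thus every $\alpha\in Q$ satisfies

$$
\varphi_\alpha(d)\le-2\delta\qquad\text{or}\qquad f_\alpha(x_0)\le\widehat m-2\delta .
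$$

By (2.1) with $r=-2\delta$ and $s=-\delta$, we may pass to a subsequence on which $t_n\le1$ and

$$
f_\alpha(x_n)\le\widehat m-\delta t_n^k\quad\text{for all $\alpha$ of the first kind.}
$$

Written as $x_n=x_0+\sqrt{t_n}\,(\sqrt{t_n}\,d_n)$, this subsequence is admissible with direction $0$. Since $\varphi_\alpha(0)=0$, (2.1) with $r=0$ and $s=\delta$ gives infinitely many of its terms for which

$$
f_\alpha(x_n)\le f_\alpha(x_0)+\delta t_n^{k/2}\le\widehat m-\delta\quad\text{for all $\alpha$ of the second kind.}
$$

For these terms $F(x_n)\le\widehat m-\delta t_n^k<\widehat m$, which proves (2.3). The same argument with $(B,g_\beta,\psi_\beta,0)$ in place of $(Q,f_\alpha,\varphi_\alpha,\widehat m)$ proves (2.4), because $g_\beta(x_0)\le0$ with equality exactly on $B_0$.

By (2.4), $D_<\subset K_S(x_0)$. This cone is closed, so 2.3 yields $D_\le\subset K_S(x_0)$. Every $d\in D_\le$ is therefore the direction of an admissible sequence $x_n\in S$. Local minimality gives $F(x_n)\ge\widehat m$ for all large $n$, so by (2.3) some $\alpha\in Q_0$ has $\varphi_\alpha(d)\ge0$. $\square$

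The regularity condition served only to place $D_\le$ inside $K_S(x_0)$. Without it, the proof gives the following.

**Corollary 2.5:** *Suppose that $x_0$ is a local minimizer of (P) and that 2.1 and 2.2 are satisfied. Then $\operatorname{cl}D_<\subset K_S(x_0)$, and for each $d\in K_S(x_0)$ there is an $\alpha\in Q_0$ with $\varphi_\alpha(d)\ge0$.*

Corollaries 2.5 and 2.6 of [6], on lower and upper directional derivatives of order $k$, are obtained from Theorem 2.4 by the corresponding choices of $\varphi_\alpha$ and $\psi_\beta$.

**Remarks:** In the examples below, $X=C=\mathbb R$, $x_0=0$, $k=1$, and $B$ is a singleton. Unless stated otherwise, $g\equiv-1$ and $\psi\equiv0$.

($\alpha$) The three hypotheses of [6] that were not used are:

- Assumption 2.1(d): if $h_n\to0$, then $\liminf_n\varphi_\alpha(h_n)\le0$ and $\liminf_n\psi_\beta(h_n)\le0$, uniformly in the index.
- Assumption 2.1(e): the function $d\mapsto\sup_{\alpha\in Q_0}\varphi_\alpha(d)$ is u.s.c.
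- Regularity Condition 2.3(i): for closed sets $V\supset Q_0$ and $W\supset B_0$, the set of $d\in K_C(x_0)$ with $\varphi_\alpha(d)<0$ on $V$ and $\psi_\beta(d)<0$ on $W$ is empty or has $0$ in its closure.

The first two can fail while Theorem 2.4 applies: take the single function $f(x)=|x|$, with $\varphi(0)=0$ and $\varphi(d)=|d|+1$ for $d\ne0$. The third holds automatically in the setting of Corollary 2.5, which shows that all the sets in question are empty.

($\beta$) Assumption 2.1(a), on which the rescaling step depends, cannot be omitted. Let $Q=\{1,2\}$, $f_1(x)=-x$, $f_2(0)=-1$, and $f_2(x)=1$ for $x\ne0$. Put $\varphi_1(d)=-d$ and $\varphi_2\equiv+\infty$. Then $0$ is a minimizer and all other hypotheses hold, but $Q_0=\{1\}$ and $\varphi_1(1)<0$.

($\gamma$) The subsequence in 2.2 must be common to all indices. Let $Q=[0,1]$, $f_\alpha(\alpha)=0$, $f_\alpha(x)=-x$ for $x\neq\alpha$, and $\varphi_\alpha(d)=-d$. Each $f_\alpha$ equals $-x$ near $0$, so (2.1) holds for each $\alpha$ separately. Yet $0$ is a local minimizer of $F$, and $\varphi_\alpha(1)=-1$ for every $\alpha$.

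($\delta$) Condition 2.3 cannot be omitted from Theorem 2.4, as the familiar example $f(x)=-x$, $g(x)=x^2$, $\varphi(d)=-d$, $\psi\equiv0$ shows.

## 3. Higher-Order Sufficient Conditions

Now let $X=\mathbb R^m$ and $x_0\in S$. Neither the compactness of $Q$ and $B$ nor conditions 2.1–2.3 are required in this section.

**Definition 3.1:** The point $x_0$ is a *strict local minimizer of order $k$* for (P) if, for some $\sigma>0$, the inequality $F(x)>F(x_0)+\sigma\|x-x_0\|^k$ holds for all $x\in S\setminus\{x_0\}$ sufficiently near $x_0$.

Given positive integers $k,p$ and extended-real-valued functions $\varphi^{(i)}_\alpha$ $(1\le i\le k)$ and $\psi^{(j)}_\beta$ $(1\le j\le p)$ on $X$, put

$$
M(x_0):=\{d\in K_C(x_0)\mid \varphi^{(i)}_\alpha(d)\le0\ \ (\alpha\in Q_0,\ i<k),\quad \psi^{(j)}_\beta(d)\le0\ \ (\beta\in B_0,\ j\le p)\}.
$$

**Basic Assumption 3.2:** *Every admissible sequence $x_n=x_0+t_nd_n$ with direction $d$ satisfies*

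$$
\varphi^{(i)}_\alpha(d)\le\limsup_{n\to\infty}\frac{f_\alpha(x_n)-f_\alpha(x_0)}{t_n^i},\qquad
\psi^{(j)}_\beta(d)\le\limsup_{n\to\infty}\frac{g_\beta(x_n)-g_\beta(x_0)}{t_n^j}
$$

*for all $\alpha\in Q_0$, $\beta\in B_0$, $i\le k$ and $j\le p$.*

**Theorem 3.3** ([6, Theorem 3.3])**:** *Suppose that $\widehat m$ is finite, that 3.2 is satisfied, and that $\sup_{\alpha\in Q_0}\varphi^{(k)}_\alpha(d)>0$ for every nonzero $d\in M(x_0)$. Then (P) has a strict local minimizer of order $k$ at $x_0$.*

**Proof:** Otherwise there are $x_n\in S$ with $0<t_n:=\|x_n-x_0\|<1/n$ and $F(x_n)\le\widehat m+t_n^k/n$. Along a subsequence, $t_n\downarrow0$ and $(x_n-x_0)/t_n$ converges to a unit vector $d\in K_C(x_0)$. For $\alpha\in Q_0$, $\beta\in B_0$, $i\le k$ and $j\le p$,

$$
\frac{f_\alpha(x_n)-f_\alpha(x_0)}{t_n^i}\le\frac1n,\qquad \frac{g_\beta(x_n)-g_\beta(x_0)}{t_n^j}\le0 .
$$

By 3.2, all the numbers $\varphi^{(i)}_\alpha(d)$ and $\psi^{(j)}_\beta(d)$ are nonpositive. Hence $d\in M(x_0)\setminus\{0\}$ and $\sup_{\alpha\in Q_0}\varphi^{(k)}_\alpha(d)\le0$, a contradiction. $\square$

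**Remark:** This is the argument of [6] with one adjustment. There the direction is extracted for a fixed $\sigma$, and so may depend on $\sigma$, before $\sigma$ is sent to $0$. Taking $\sigma=1/n$ from the start removes that dependence.
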